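\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\frac12}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[The entropy deficit in the innovation problem]{The Entropy Deficit in Kailath's Innovation Problem: a Gap Theorem and a Zero--Infinity Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $U_t=B_t+\int_0^t\dot u_sds$, $t\in[0,1]$, be an observation in $\R^d$ whose adapted signal has almost surely finite energy, and let $Z$ be its innovation process. For square integrable signals, \"Ust\"unel proved that $Z$ generates the filtration of $U$ if and only if a relative entropy equals a kinetic energy along a sequence of changes of measure. We determine what happens when the equality holds only up to an error. The supremum of energy minus entropy, over all Girsanov changes of measure of bounded energy, is infinite or is the logarithm of a positive integer. Thus $Z$ generates the filtration as soon as this supremum is less than $\log 2$, and the constant is sharp. If the supremum is merely finite, the filtration is generated by Brownian motions arbitrarily close to $Z$. More generally, the filtration is Brownian if and only if the error can be kept bounded by predictable rotations of $Z$, which may depend on the change of measure. This rests on a dichotomy valid for every such observation: there is an event on which a generic rotation of $Z$ determines $U$, and outside which no rotation gives the observed path positive conditional probability.
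\end{abstract}

\maketitle

\section{\bf Introduction}

\noindent
Let $W=C_0([0,1],\R^d)$, with the uniform norm $\|\cdot\|_W$ and the Wiener measure $\mu$, and let $H$ be the Cameron--Martin space. On a filtered probability space carrying a $d$-dimensional Brownian motion $B$, we consider an observation
\begin{equation}\label{obs}
U_t=B_t+\int_0^t\dot u_s\,ds,\qquad \int_0^1|\dot u_s|^2ds<\infty\quad P\mbox{-a.s.},
\end{equation}
with $\dot u$ progressively measurable. This is the standing hypothesis of the paper. In its own filtration $(\cU_t)$ the observation decomposes as $U=Z+\hat u$, where $\hat u=\int_0^\cdot b_sds$ is adapted and $H$-valued, and the innovation process $Z$ is a Brownian motion. If $E|u|_H^2<\infty$, then $b_s=E[\dot u_s|\cU_s]$.

The conjecture of Frost \cite{Fr} and Kailath \cite{Ka} is that the filtration $(\cZ_t)$ of $Z$ equals $(\cU_t)$. It holds for square integrable signals independent of $B$ \cite{AM} and for certain models with feedback \cite{HL}. It fails in general, by Tsirelson's example \cite{Ts,Be}. A necessary and sufficient condition was given by \"Ust\"unel \cite{U13}, building on \cite{U09}. To state it, let $\cV$ be the set of $H$-valued variables $v$ with $(\cU_t)$-predictable derivative and with $|v|_H$ bounded by a constant. For $v\in\cV$ put
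$$
d\nu_v=\rho(-\delta_Zv)\,dP,\qquad
\rho(-\delta_Zv)=\exp\Big(-\int_0^1\langle\dot v_s,dZ_s\rangle-\half|v|_H^2\Big).
$$
For any $d$-dimensional $(\cU_t)$-Brownian motion $N$, define the \emph{entropy deficit}
$$
\Delta(N,v)=\half E_{\nu_v}\big[|v|_H^2\big]-H(N(\nu_v)|\mu)\ \ge 0 ,
$$
where $N(\nu_v)$ is the law of $N$ under $\nu_v$ and $H(\cdot|\mu)$ is the relative entropy. Theorem 6 of \cite{U13} says that, if $E|u|_H^2<\infty$, the conjecture holds exactly when $\Delta(Z,\hat u_n)=0$ for all $n$. Here $\hat u_n$ is $\hat u$ stopped when its energy reaches $n$.

This criterion requires an exact equality, and it does not distinguish between two very different kinds of failure. In Tsirelson's example, $(\cU_t)$ is generated by another Brownian motion, as \'Emery and Schachermayer showed \cite{ES}, so the observation is still causally equivalent to a white noise. In the example of Dubins, Feldman, Smorodinsky and Tsirelson \cite{DFST}, no Brownian motion generates $(\cU_t)$. The closest general result that we know on this distinction is \'Emery's self-coupling criterion \cite{Em}, a continuous-time relative of Vershik's standardness criterion \cite{Ve}. It concerns filtrations assumed to be Brownian after time zero.

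We show that the size of the deficit decides both questions, with no hypothesis beyond \eqref{obs}. First, Theorem \ref{gap} gives
$$
\sup_{v\in\cV}\Delta(Z,v)\in\{0,\log2,\log3,\dots,\infty\},
$$
and all these values occur. The conjecture holds if and only if, for some $K<\log 2$,
\begin{equation}\label{upto}
H(Z(\nu_v)|\mu)\ \ge\ \half E_{\nu_v}\big[|v|_H^2\big]-K\qquad\mbox{for all }v\in\cV .
\end{equation}

Second, if \eqref{upto} holds with any finite $K$, then $(\cU_t)$ is generated by Brownian motions arbitrarily close to $Z$. This is part of our main result, Theorem \ref{main}: with $N$ ranging over the $d$-dimensional $(\cU_t)$-Brownian motions,
$$
\sup_{v\in\cV}\,\inf_N\,\Delta(N,v)=\inf_N\,\sup_{v\in\cV}\,\Delta(N,v)=
\begin{cases}0&\mbox{if some $N$ generates }(\cU_t),\\ \infty&\mbox{otherwise.}\end{cases}
$$
The same theorem shows that a countable ambiguity can always be removed. If $Z$ determines $U$ up to countably many possibilities, then an arbitrarily small rotation of $Z$ determines $U$.

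Third, Theorem \ref{generic} describes the best possible reconstruction whether or not $(\cU_t)$ is Brownian. There is an event $\Gamma$ on which a generic $N$, in the sense of Baire, determines $U$. Outside $\Gamma$, the probability of recovering $U$ to precision $\eps$ tends to zero with $\eps$, uniformly over all $N$ and all decoders.

The gap concerns the supremum over $\cV$: the particular deficits used in \cite{U13} can be positive and arbitrarily small (Example \ref{ex}). Also, our generating Brownian motions come from Baire's theorem and are not explicit.

Several tools are borrowed. The link between a vanishing deficit and measurability is \"Ust\"unel's. Conditionally independent copies go back to Yamada and Watanabe \cite{YW}. The use of piecewise constant rotations to move a Brownian motion without changing its filtration is an idea we take from \cite{Em}. Lemma \ref{mix} is inspired by the couplings of \cite{Em,Ve}, in which two copies first move independently and then together. The formula expressing a maximal entropy loss as the logarithm of a multiplicity is analogous to the relation between entropy and index of Pimsner and Popa \cite{PP}. The new points are that the multiplicity is an integer, and that a generic rotation reduces every finite multiplicity to one.

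\section{\bf Characterization of the deficit on the canonical space}

\noindent
Only the law of $U$ matters. We therefore take $\Omega=W$, with $U$ the coordinate process, $P$ its law and $(\cU_t)$ the usual augmentation of its filtration. By \cite{KZ}, \eqref{obs} implies $P\ll\mu$. Martingale representation is preserved by absolutely continuous changes of measure \cite[Theorem III.5.24]{JS}, so we have:
\begin{itemize}
\item[(R)] $\cU_0$ is trivial, and every $(\cU_t)$-local martingale is a constant plus a stochastic integral with respect to $Z$.
\end{itemize}
All $\sigma$-fields are completed, and $E[\,\cdot\,|N]$ means conditioning on the whole path of $N$.

\begin{definition}
An \emph{innovation} is a $d$-dimensional $(\cU_t)$-Brownian motion $N$. We write $\cI$ for the set of innovations and $(\cN_t)$ for the filtration of $N$.
\begin{itemize}
\item $N$ is \emph{generating} if $\cN_t=\cU_t$ for all $t$.
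\item Regard $N$ as a Borel map $W\to W$, and let $\kappa_z$ be the conditional law of $U$ given $N=z$. The conditional probability of the observed path is
$p^N(w)=\kappa_{N(w)}(\{w\})$.
\item The \emph{multiplicity} of $N$ is $m(N)=\operatorname{ess\,sup}\,1/p^N\in[1,\infty]$.
\end{itemize}
\end{definition}

By (R), the innovations are the processes $\int R\,dZ$ with $R$ predictable and $O(d)$-valued. Hence each of them has the representation property, and any two are related by $M=\int S\,dN$ with $S$ predictable and $O(d)$-valued. Using the Hilbert--Schmidt norm on matrices, put
$$
\dist(M,N)^2=E|M_1-N_1|^2=E\int_0^1|S_t-I|^2dt .
$$
Then $\cI$ is a complete metric space, being isometric to a closed subset of $L^2(dt\times dP)$. Doob's inequality gives $E\|M-N\|_W^2\le4\dist(M,N)^2$.

An $(\cN_t)$-martingale is a stochastic integral with respect to $N$, so it is a $(\cU_t)$-martingale. Therefore, for every $(\cN_t)$-stopping time $\sigma\le1$,
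\begin{equation}\label{imm}
\begin{aligned}
E[\Psi|\cU_\sigma]&=E[\Psi|\cN_\sigma] &&\mbox{for }\Psi\in L^2(\sigma(N)),\\
E[X|N]&=E[X|\cN_\sigma] &&\mbox{for }X\in L^2(\cU_\sigma),
\end{aligned}
\end{equation}
the second line following from the first by duality. In particular, $N$ is generating if and only if $U$ is $\sigma(N)$-measurable, that is, if and only if $m(N)=1$.

Given $N$, let $\bar P=\int\kappa_z\otimes\kappa_z\,\mu(dz)$ on $W\times W$. A prime denotes evaluation at the second coordinate, so that $N'=N$ a.s. If $X,Y\in L^\infty(\cU_t)$ and $\Psi$ is a bounded function of the increments of $N$ after $t$, then \eqref{imm} gives $\bar E[XY'\Psi]=\bar E[XY']E[\Psi]$. Thus $N$ is a Brownian motion in the joint filtration of $(U,U')$. If $M=\int S\,dN$ is another innovation, then $M$ and $M'=\int S'dN$ are both Brownian motions in that filtration.

For an event $C$ and a finite measurable partition $\pi$ of $W$, put
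\begin{equation}\label{coll}
c(N,\pi,C)=\sum_{A\in\pi}E\big[P(A\cap C|N)^2\big]
=\sum_{A\in\pi}\bar P(U\in A\cap C,\ U'\in A\cap C).
\end{equation}
This decreases when $\pi$ is refined, and it changes by at most $2P(C\triangle\tilde C)$ when $C$ is replaced by $\tilde C$. Fix an increasing sequence $(\pi_n)$ of finite Borel partitions separating the points of $W$. Then, for every $\pi$,
\begin{equation}\label{limc}
c(N,\pi,C)\ \ge\ \bar P(U=U'\in C)=E[p^N1_C]=\lim_nc(N,\pi_n,C).
\end{equation}

\begin{lemma}\label{raw}
Let $X$ be a bounded adapted c\`adl\`ag process. There is a Borel set $\Omega_X$ of full measure such that, for all $t$, $X_t(w)=X_t(w')$ whenever $w,w'\in\Omega_X$ agree on $[0,t]$.
\end{lemma}

\begin{proof}
For a stopping time $T$, the compensated process of $1_{\{T\le t\}}$ is a martingale of finite variation. By (R) it is continuous, hence null. So $1_{\{T\le t\}}$ is predictable, and therefore every optional process is predictable. The assertion holds for $1_A1_{\{0\}}$ with $A\in\cU_0$, since $\cU_0$ is trivial. It holds for $1_A1_{(s,t]}$ with $A\in\cU_s$, since $A$ is a.s. equal to a set in $\bigcap_{r>s}\sigma(U_{\cdot\wedge r})$, the $\sigma$-fields being taken here without completion. The monotone class theorem extends it to all bounded predictable processes.
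\end{proof}

\begin{theorem}\label{atoms}
Let $N\in\cI$.
\begin{enumerate}
\item[(i)] Almost surely, $1/p^N\in\{1,2,3,\dots\}\cup\{\infty\}$.
\item[(ii)] Let $\tau$ be the largest $t\in[0,1]$ such that the conditional law of $U_{\cdot\wedge t}$ given $N$ is a Dirac mass. Then $\tau$ is an $(\cN_t)$-stopping time and $\cU_\tau\subset\sigma(N)$.
\item[(iii)] Let $\Lambda$ be the event that $\kappa_N$ has an atom but is not a Dirac mass. Almost surely on $\Lambda$, we have $\tau<1$ and, for every $t\in(\tau,1]$, the conditional law of $U_{\cdot\wedge t}$ given $N$ has no atom of mass greater than $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{imm}, the conditional law of $U_{\cdot\wedge t}$ given $N$ is $\cN_t$-measurable. Hence
$$
p_t(w)=\kappa_{N(w)}\big(\{w':\,w'=w\mbox{ on }[0,t]\}\big)
$$
is adapted. It is nonincreasing, with $p_0=1$ and $p_1=p^N$. Put $q_t=p_{t+}$ for $t<1$ and $q_1=p_1$, and apply Lemma \ref{raw} to $q$. For $\mu$-almost every $z$, the measure $\kappa_z$ is carried by $F=\Omega_q\cap\{N=z\}$. Fix such a $z$. For $w\in F$ and $t<1$, let
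$$
[w]_t=\{w'\in F:\,w'=w\mbox{ on }[0,t]\},\qquad [w]_{t+}=\bigcup_{s>t}[w]_s .
$$
These sets have $\kappa_z$-measures $p_t(w)$ and $q_t(w)$. The sets $[w']_{t+}$, $w'\in[w]_t$, form a partition of $[w]_t$. By Lemma \ref{raw} they all have the same measure $q_t(w)$. So, if $q_t(w)>0$, their number is finite and equals $m_t(w)=p_t(w)/q_t(w)$.

Now suppose that $p_1(w)>0$. Every other $w'\in F$ separates from $w$ at a time $t<1$, namely the largest $t$ with $w'\in[w]_t$. At this time $m_t(w)\ge2$, so $p_\cdot(w)$ is at least halved. There are therefore only finitely many such times $t_1<\dots<t_k$. If $k=0$, then $p_1(w)=1$. Otherwise
$$
[w]_{t_1}=F,\qquad [w]_{t_i+}=[w]_{t_{i+1}}\quad(i<k),\qquad [w]_{t_k+}=\{w\}.
$$
Thus $1/p_1(w)=m_{t_1}(w)\cdots m_{t_k}(w)$, which proves (i). If $k\ge1$, all the paths of $F$ agree on $[0,t_1]$, and every set $[w']_{t_1+}$ has measure at most $1/2$. Hence $\tau=t_1$ on $F$, and (iii) follows.

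For (ii), the largest $t$ exists because the paths are continuous. The event $\{\tau<t\}$ says that the conditional law of $U_{\cdot\wedge t}$ is not a Dirac mass, so it belongs to $\cN_t$. Let $A\in\cU_\tau$, and apply Lemma \ref{raw} to the martingale $X_t=P(A|\cU_t)$. For almost every $z$, $\kappa_z$-almost all paths have the same value of $\tau$ and agree on $[0,\tau]$. So $1_A=X_\tau$ is $\kappa_z$-a.s. constant, and $A\in\sigma(N)$.
\end{proof}

We turn to the deficit. For a probability density $\ell$ with $E[\ell\log\ell]<\infty$, write $\ell^N=E[\ell|N]$ and
$$
J(N,\ell)=E[\ell\log\ell]-E[\ell^N\log\ell^N]=E\big[\ell\log(\ell/\ell^N)\big].
$$
Let $\ell=\rho(-\delta_Zv)$ with $v\in\cV$. Girsanov's theorem gives $E[\ell\log\ell]=\half E_{\nu_v}|v|_H^2$, and $\ell^N$ is the density of $N(\nu_v)$ evaluated at $N$. Therefore
\begin{equation}\label{J}
\Delta(N,v)=J\big(N,\rho(-\delta_Zv)\big).
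\end{equation}
By Jensen's inequality this is nonnegative, and it vanishes exactly when $\rho(-\delta_Zv)$ is $\sigma(N)$-measurable.

\begin{lemma}\label{test}
Let $P(A)>0$ and $\eps>0$. There is $v\in\cV$ such that
$$
\Delta(N,v)\ge\log\frac{P(A)}{E[P(A|N)^2]}-\eps\qquad\mbox{for every }N\in\cI .
$$
\end{lemma}

\begin{proof}
For $\ell=1_A/P(A)$, Jensen's inequality gives
$$
J(N,\ell)=E\big[-\log P(A|N)\,\big|\,A\big]\ge\log\frac{P(A)}{E[P(A|N)^2]} .
$$
The martingale $E[(1-\eta)\ell+\eta\,|\,\cU_t]$, $0<\eta<1$, takes its values in $[\eta,1/P(A)]$. By (R) it is the Girsanov exponential of a drift of finite energy. Stop it when this energy reaches $k$, and let $k\to\infty$ and then $\eta\to0$. We obtain densities $\rho(-\delta_Zv)$, $v\in\cV$, which are bounded by $1/P(A)$ and converge to $\ell$ in $L^1$. The function $x\log x$ is uniformly continuous on $[0,1/P(A)]$, and conditional expectations contract $L^1$. Hence the corresponding values of $J$ converge to $J(N,\ell)$ uniformly in $N$.
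\end{proof}

\begin{theorem}\label{gap}
Assume \eqref{obs}. For every $N\in\cI$, the multiplicity $m(N)$ is a positive integer or infinite, and
$$
\sup_{v\in\cV}\Delta(N,v)=\log m(N).
$$
Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $\cZ_t=\cU_t$ for all $t$;
\item[(b)] $\sup_{v\in\cV}\Delta(Z,v)<\log2$;
\item[(c)] $\Delta(Z,\hat u_n)=0$ for all $n$;
\item[(d)] $\Delta(Z,v^*)=0$ for the single drift $v^*=\int_0^\cdot b_s(1+|b_s|)^{-1}ds$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from Theorem \ref{atoms}(i). For any density $\ell$ we have $\ell^N\ge p^N\ell$ a.s., so \eqref{J} gives $\Delta(N,v)\le\log m(N)$.

Conversely, let $\alpha>1/m(N)$, so that $C=\{p^N<\alpha\}$ has positive probability. By \eqref{limc}, $c(N,\pi_n,C)<\alpha P(C)$ for large $n$. Hence some cell $A\in\pi_n$ satisfies
$$
E[P(A\cap C|N)^2]<\alpha P(A\cap C).
$$
Lemma \ref{test} gives $\sup_v\Delta(N,v)\ge\log(1/\alpha)$. Letting $\alpha\downarrow1/m(N)$ proves the formula. It follows that (a) and (b) are equivalent and imply (c) and (d).

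The remaining implications use the argument of \cite{U13}. If $\Delta(Z,v)=0$, then $\ell=\rho(-\delta_Zv)$ is $\sigma(Z)$-measurable. By \eqref{imm}, $\ell_t=E[\ell|\cU_t]$ is $(\cZ_t)$-adapted, and so is $v=-\int_0^\cdot\ell_s^{-1}d\langle\ell,Z\rangle_s$. Either the sequence $(\hat u_n)$ or the drift $v^*$ determines $\hat u$ causally. Hence $U=Z+\hat u$ is $(\cZ_t)$-adapted.
\end{proof}

Every finite multiplicity occurs with a bounded signal, so $\log2$ cannot be increased in (b). We use a finite cyclic version of Tsirelson's equation; compare \cite{Yor}.

\begin{example}\label{ex}
Fix an integer $m\ge2$ and $a>0$, and let $t_k=2^{-k}$, $k\ge0$. Writing $w^1$ for the first coordinate, define
$$
\xi_k(w)=\Big\lfloor\frac{w^1(t_k)-w^1(t_{k+1})}{a\,(t_k-t_{k+1})}\Big\rfloor \bmod m\ \in\{0,\dots,m-1\}.
$$
Let $U$ be the weak solution, given by Girsanov's theorem, of $dU=b\,dt+dZ$ with $b_t=a\,\xi_{k+1}(U)e_1$ on $(t_{k+1},t_k]$. Then
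$$
\xi_k(U)\equiv\xi_{k+1}(U)+\xi_k(Z)\pmod m ,
$$
so $Z$ and $\xi_0(U)$ determine $U$. Let $\cG_k$ be generated by the increments of $Z$ after $t_k$, and let $\chi$ be a nontrivial character of $\mathbb Z/m\mathbb Z$. The recursion and the independence of increments give
$$
\big|E[\chi(\xi_0(U))|\cG_k]\big|=\big|E\chi(\xi_k(U))\big|\le\big|E\chi(\xi_k(Z))\big| .
$$
The right side tends to $0$, because $\xi_k(Z)$ is the integer part, modulo $m$, of a Gaussian variable whose variance tends to infinity. Since $\cG_k\uparrow\sigma(Z)$, the variable $\xi_0(U)$ is uniform given $Z$. Thus $p^Z=1/m$ and $\sup_v\Delta(Z,v)=\log m$. On the other hand, $0<\Delta(Z,\hat u)\le a^2m^2/2$, which is as small as we like.
\end{example}

\section{\bf The case of a generic innovation}

\noindent
For $X\in L^2(P)$ we have
$$
\|E[X|N]\|_2=\sup\big\{E[X\Phi(N)]:\ \Phi\in C_b(W),\ \|\Phi\|_{L^2(\mu)}\le1\big\}.
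$$
Hence $N\mapsto\|E[X|N]\|_2$ is lower semicontinuous on $\cI$, and so is $N\mapsto c(N,\pi,C)$.

\begin{definition}
An innovation $N$ is \emph{regular} if, for every $X\in L^2(P)$, the function $M\mapsto\|E[X|M]\|_2$ is continuous at $N$.
\end{definition}

A real lower semicontinuous function on a complete metric space is continuous at the points of a dense $G_\delta$ set \cite[Theorem 24.14]{Ke}. It suffices to test regularity on a countable dense set of variables $X$. So the regular innovations form a dense $G_\delta$ subset of $\cI$.

We first show that a regular innovation cannot leave a finite ambiguity. The following standard lemma will replace an auxiliary independent noise.

\begin{lemma}\label{rad}
Let $N\in\cI$, let $r_j$ be the $j$-th Rademacher function on $[0,1]$, and put $\beta^j=\int r_j\,dN$. If $F:W\times W\to\R$ is bounded, measurable in the first variable and continuous in the second, then
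$$
E[F(U,\beta^j)]\longrightarrow\int_WE[F(U,y)]\,\mu(dy).
$$
\end{lemma}

\begin{proof}
Let $X=E[X]+\int_0^1\langle K,dN\rangle$ be bounded. For a deterministic step function $h$, put
$\mathcal E^j_t=\exp(i\int_0^t\langle h,d\beta^j\rangle+\half\int_0^t|h|^2ds)$. Then
$$
E[X\mathcal E^j_1]=E[X]+iE\int_0^1r_j(t)\,\mathcal E^j_t\,\langle K_t,h_t\rangle\,dt .
$$
The $\mathcal E^j$ are uniformly bounded and equicontinuous in $L^2(P)$. We may thus freeze them on the intervals of a fixed fine partition, with an error which is small uniformly in $j$. Since $r_j\to0$ weakly in $L^2[0,1]$, the last term tends to $0$. Every $\beta^j$ has law $\mu$, so by density
$E[X\Phi(\beta^j)]\to E[X]\int\Phi\,d\mu$ for all bounded Borel $\Phi$.

For general $F$, restrict the second variable to a compact set $L$ with $\mu(L)$ close to $1$. Then approximate the $C(L)$-valued variable $F(U,\cdot)$ in $L^1(P)$ by simple ones.
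\end{proof}

\begin{lemma}\label{mix}
Let $N$ be regular, and let $\tau\le1$ be a stopping time with $\cU_\tau\subset\sigma(N)$. Put $\sigma_k=(\tau+1/k)\wedge1$ and let $G_k\in\cU_{\sigma_k}$. If $X$ is bounded and $E[X|N]=0$, then
$$
\big\|E[X1_{G_k}|N]\big\|_1\longrightarrow0 .
$$
\end{lemma}

\begin{proof}
By regularity,
$$
\omega(\delta)=\sup\big\{\|E[X|M]\|_2:\ \dist(M,N)^2\le4d\delta\big\}
$$
tends to $0$ with $\delta$. Fix $\delta>0$, put $\theta=(\tau+\delta)\wedge1$, and let $k>1/\delta$. Choose a continuous $\Phi_k:W\to[-1,1]$ with
$$
E[X1_{G_k}\Phi_k(N)]\ge\|E[X1_{G_k}|N]\|_1-1/k .
$$
Let $M^j=\int s^j\,dN$, where $s^j_t=r_j(t)$ if $G_k$ fails and $\sigma_k<t\le\theta$, and $s^j_t=1$ otherwise. This is an innovation with $\dist(M^j,N)^2\le4d\delta$. It equals $N$ on $G_k$ and $\Theta(U,\beta^j)$ on $G_k^c$, where
$$
\Theta(U,y)=N_{\cdot\wedge\sigma_k}+(y_{\cdot\wedge\theta}-y_{\cdot\wedge\sigma_k})+(N-N_{\cdot\wedge\theta}).
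$$
Therefore
$$
\omega(\delta)\ge E[X\Phi_k(M^j)]=E[X1_{G_k}\Phi_k(N)]+E\big[X1_{G_k^c}\Phi_k(\Theta(U,\beta^j))\big].
$$
By Lemma \ref{rad}, as $j\to\infty$ the last term tends to $E[X\Psi_k]$, where
$$
\Psi_k=1_{G_k^c}\int_W\Phi_k(\Theta(U,y))\,\mu(dy).
$$
Put $\cG=\sigma(N-N_{\cdot\wedge\theta})$ and $\cH_k=\cU_{\sigma_k}\vee\cG$. Since $\theta$ is $\cU_\tau$-measurable, $\Psi_k$ is $\cH_k$-measurable, and $|\Psi_k|\le1$. Hence
\begin{equation}\label{mixb}
\|E[X1_{G_k}|N]\|_1\le1/k+\omega(\delta)+\|E[X|\cH_k]\|_2 .
\end{equation}

By the strong Markov property, $\cG$ and $\cU_\theta$ are conditionally independent given $\theta$. So, for $X_1\in L^\infty(\cU_\theta)$ and $X_2\in L^\infty(\cG)$, we have in $L^2$
$$
E[X_1X_2|\cH_k]=X_2E[X_1|\cU_{\sigma_k}]\longrightarrow X_2E[X_1|\cU_\tau]=E[X_1X_2|\cU_\tau\vee\cG].
$$
Such products are total in $L^2(\cU_\theta\vee\cG)$, which contains every $L^2(\cH_k)$. Consequently $E[X|\cH_k]\to E[X|\cU_\tau\vee\cG]$ in $L^2$. This limit is $0$, because $\cU_\tau\vee\cG\subset\sigma(N)$. Let $k\to\infty$ and then $\delta\to0$ in \eqref{mixb}.
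\end{proof}

\begin{proposition}\label{zeroone}
If $N$ is regular, then $\kappa_N$ is almost surely either a Dirac mass or atomless. In particular $p^N\in\{0,1\}$ a.s.
\end{proposition}

\begin{proof}
Let $\tau$ and $\Lambda$ be as in Theorem \ref{atoms}, and put $\sigma_k=(\tau+1/k)\wedge1$. The Borel set $\{(z,w):\kappa_z(\{w\})>0\}$ has countable sections. By the Lusin--Novikov theorem \cite[Theorem 18.10]{Ke}, there is a Borel map $Y$ such that $Y(N)$ is an atom of $\kappa_N$ on $\Lambda$. Put
$$
D=\Lambda\cap\{U=Y(N)\},\qquad \alpha=P(D|N),\qquad X=1_D-\alpha .
$$
Then $\alpha>0$ on $\Lambda$ and $\alpha=0$ elsewhere.

Fix a Borel injection $\iota:W\to[0,1]$, and define
$$
\xi_k=\iota(U_{\cdot\wedge\sigma_k}),\qquad x_k=\inf\{x:P(\xi_k\le x|N)\ge3/4\},\qquad G_k=\{\xi_k<x_k\}.
$$
By \eqref{imm}, $x_k$ is $\cN_{\sigma_k}$-measurable, so $G_k\in\cU_{\sigma_k}$. On $\Lambda$, the conditional law of $\xi_k$ has no atom of mass greater than $1/2$, by Theorem \ref{atoms}(iii). Hence $1/4\le P(G_k|N)\le3/4$ on $\Lambda$.

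Since $D$ meets each set $\{N=z\}$ in at most one point, $P(D\cap G_k|N)$ is either $0$ or $\alpha$. In both cases
$$
\big|E[X1_{G_k}|N]\big|=\big|P(D\cap G_k|N)-\alpha P(G_k|N)\big|\ge\alpha/4 .
$$
Lemma \ref{mix} forces $E[\alpha]=0$, that is, $P(\Lambda)=0$.
\end{proof}

Next we show that any value of $c$ achieved by one innovation is nearly achieved close to every other innovation. It is essential that the partition $\pi'$ below does not depend on $N$.

\begin{proposition}\label{transfer}
Let $M\in\cI$ and $\eps>0$, and let $\pi$ be a finite partition. There is a finite partition $\pi'$, finer than $\pi$, with the following property. For every $N\in\cI$ there is $\tilde N\in\cI$ such that $\dist(\tilde N,M)\le\eps$ and
$$
c(\tilde N,\pi',C)\ge c(N,\pi',C)-\eps\qquad\mbox{for all events }C .
$$
\end{proposition}

\begin{proof}
Put $\eta=\eps^3/34$, $t_j=j/n$ and $Y_j=M_{t_{j+1}}-M_{t_j}$ for $0\le j<n$. Choose $n$, and then a Borel map $\gamma:\R^d\to\R^d$ with finite range, so that
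$$
E\max_j|Y_j|^2\le\eta,\qquad\sum_jE|Y_j-\gamma(Y_j)|^2\le\eta .
$$
Let $g_j=(\gamma(Y_0),\dots,\gamma(Y_{j-1}))$, which is $\cU_{t_j}$-measurable, with $g_0$ constant. Put $g=g_n$, and let $\pi'$ be generated by $\pi$ and $g$.

Now let $N\in\cI$ and write $M=\int S\,dN$. We work with the measure $\bar P$ associated with $N$. The events $D_j=\{g_j=g_j'\}$ decrease, and $D_j$ belongs to the joint filtration at time $t_j$. On $D_{j+1}$ we have $\gamma(Y_j)=\gamma(Y_j')$, and at most one of the events $D_j\setminus D_{j+1}$ occurs. The It\^o isometry therefore gives
\begin{equation}\label{SS}
\sum_j\bar E\Big[1_{D_j}\int_{t_j}^{t_{j+1}}|S_t-S_t'|^2dt\Big]
=\sum_j\bar E\big[1_{D_j}|Y_j-Y_j'|^2\big]\le4\eta+4\eta .
\end{equation}

For a value $e$ of $g_j$ and for $t\in(t_j,t_{j+1}]$, put
$$
T^{j,e}_t=\frac{E[S_t1_{\{g_j=e\}}|N]}{P(g_j=e|N)},\qquad\mbox{with }0/0=0 .
$$
By \eqref{imm} and predictable projection, $T^{j,e}$ has an $(\cN_t)$-predictable version. Let $T_t=T^{j,g_j}_t$ on $(t_j,t_{j+1}]$. Given $N$ and $g_j=g_j'=e$, the matrices $S_t$ and $S_t'$ are independent, identically distributed, with mean $T^{j,e}_t$. So
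$$
\bar E[1_{D_j}|S_t-S'_t|^2]=2\bar E[1_{D_j}|S_t-T_t|^2],
$$
and \eqref{SS} yields $\bar E[1_{\{g=g'\}}\int_0^1|S-T|^2dt]\le4\eta$.

Replace each $T^{j,e}_t$ by a nearest point of $O(d)$, chosen in a Borel way. Since $S_t\in O(d)$, this at most doubles $|S_t-T_t|$. Then approximate these finitely many processes in $L^2(dt\times dP)$ by $O(d)$-valued, $(\cN_t)$-predictable processes which are constant on the intervals of a deterministic subdivision. Keeping the same notation, we obtain a $(\cU_t)$-predictable $O(d)$-valued process $T$ with
\begin{equation}\label{ST}
\bar E\Big[1_{\{g=g'\}}\int_0^1|S_t-T_t|^2dt\Big]\le17\eta .
\end{equation}
On each event $\{g=a\}$, the process $T$ coincides with a piecewise constant, $O(d)$-valued, $(\cN_t)$-predictable process $T^a$. Put $N^{(a)}=\int T^adN$. Then $\sigma(N^{(a)})=\sigma(N)$. Indeed, once $N$ has been recovered from $N^{(a)}$ up to a point of the subdivision, the next value of $T^a$ is known and can be inverted.

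Define
$$
\zeta=\inf\Big\{t:\int_0^t|S-T|^2ds>\eps^2\Big\},\qquad
\tilde N=\int\big(T1_{\{t\le\zeta\}}+S1_{\{t>\zeta\}}\big)dN,
$$
and let $K=\{\zeta=\infty\}$. Then $\dist(\tilde N,M)\le\eps$. By \eqref{coll}, \eqref{ST} and Markov's inequality,
\begin{equation}\label{loss}
c(N,\pi',C)-c(N,\pi',C\cap K)\le2\bar P(g=g',\ U\notin K)\le34\eta/\eps^2=\eps .
\end{equation}

Let $A$ be the intersection of $C\cap K$ with a cell of $\pi'$. Then $g$ has a constant value $a$ on $A$, and $\tilde N=N^{(a)}$ on $A$. Write $P(A|N)=P(A|N^{(a)})=\varphi(N^{(a)})$. For every Borel set $L\subset W$,
$$
P(A,\ \tilde N\in L)=P(A,\ N^{(a)}\in L)=\int_L\varphi\,d\mu .
$$
Since $\tilde N$ has law $\mu$, this means that $P(A|\tilde N)=\varphi(\tilde N)$. Hence
$$
E[P(A|\tilde N)^2]=\int\varphi^2d\mu=E[P(A|N)^2].
$$
Summing over the cells gives
$c(\tilde N,\pi',C)\ge c(\tilde N,\pi',C\cap K)=c(N,\pi',C\cap K)$, and \eqref{loss} completes the proof.
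\end{proof}

\begin{theorem}\label{generic}
Assume \eqref{obs}. There is an event $\Gamma$, unique up to null sets, with the following properties.
\begin{enumerate}
\item[(i)] $p^N=1_\Gamma$ a.s. for all $N$ in a dense $G_\delta$ subset of $\cI$.
\item[(ii)] $p^N=0$ a.s. on $\Gamma^c$ for every $N\in\cI$. More strongly,
$$
\inf_\pi\,\sup_{N\in\cI}\,c(N,\pi,\Gamma^c)=0 .
$$
\item[(iii)] For every integer $k\ge1$, with $\Phi_1,\dots,\Phi_k$ ranging over the Borel maps $W\to W$,
$$
\lim_{\eps\downarrow0}\ \sup_{N,\Phi_1,\dots,\Phi_k}P\Big(\min_{i\le k}\|U-\Phi_i(N)\|_W\le\eps\Big)=P(\Gamma).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r(C)=\inf_\pi\sup_Nc(N,\pi,C)$. By \eqref{limc},
\begin{equation}\label{up}
E[p^N1_C]\le r(C)\qquad\mbox{for all $N$ and }C .
\end{equation}
For an event $C$ and integers $n,l\ge1$, the set
$$
O(C,n,l)=\{N\in\cI:\ c(N,\pi_n,C)>r(C)-1/l\}
$$
is open, by lower semicontinuity. It is also dense. Given $M\in\cI$ and $\eps<1/(2l)$, take the partition $\pi'$ provided by Proposition \ref{transfer} for $M$, $\eps$ and $\pi_n$. By the definition of $r$, some $N$ satisfies $c(N,\pi',C)>r(C)-\eps$. The corresponding $\tilde N$ is within distance $\eps$ of $M$, and
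$$
c(\tilde N,\pi_n,C)\ge c(\tilde N,\pi',C)>r(C)-2\eps .
$$

Let $\cI_0$ be the set of regular innovations which belong to $O(C,n,l)$ for all $n,l$ and all $C$ in a fixed countable algebra generating the Borel sets. By Baire's theorem, $\cI_0$ is a dense $G_\delta$. For $N\in\cI_0$, \eqref{limc} and \eqref{up} give $E[p^N1_C]=r(C)$ on this algebra. Both sides are Lipschitz for the distance $P(C\triangle\tilde C)$, so the equality holds for all events. Thus $p^N$ is the same random variable for all $N\in\cI_0$. By Proposition \ref{zeroone} it is an indicator $1_\Gamma$. This proves (i), which also gives uniqueness. Moreover $r(\Gamma^c)=E[1_\Gamma1_{\Gamma^c}]=0$, and with \eqref{up} this proves (ii).

For $N\in\cI_0$, the measure $\kappa_N$ is a.s. on $\Gamma$ the Dirac mass at $U$. So the limit in (iii) is at least $P(\Gamma)$. Conversely, fix $\eta>0$ and choose $\pi$ with $\sup_Nc(N,\pi,\Gamma^c)\le\eta^2$. Choose compact subsets of the cells of $\pi$ whose union has probability at least $1-\eta$. For small $\eps$, a closed ball of radius $\eps$ meets at most one of them. Then, for all $N$ and $\Phi$,
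$$
P\big(\Gamma^c,\ \|U-\Phi(N)\|_W\le\eps\big)\le\eta+E\max_{A\in\pi}P(A\cap\Gamma^c|N)
\le\eta+c(N,\pi,\Gamma^c)^{1/2}\le2\eta .
$$
A union bound over $\Phi_1,\dots,\Phi_k$ proves (iii).
\end{proof}

\section{\bf Proof of the Zero--Infinity Law}

\noindent
We begin with the case of one fixed innovation, and then allow the innovation to depend on the test drift.

\begin{proposition}\label{count}
Suppose that for some $N\in\cI$ the conditional law $\kappa_N$ is a.s. purely atomic. Then the generating innovations contain a dense $G_\delta$ subset of $\cI$. The hypothesis holds, in particular, if $\sup_{v\in\cV}\Delta(N,v)<\infty$.
\end{proposition}

\begin{proof}
We have $p^N>0$ a.s., so $P(\Gamma)=1$ by Theorem \ref{generic}(ii). Now apply Theorem \ref{generic}(i). If the supremum is finite, then $p^N\ge1/m(N)>0$ a.s. by Theorem \ref{gap}.
\end{proof}

For instance, let $U$ be a weak solution of $dU_t=b(t,U)dt+dB_t$, where $b$ is a predictable functional and the drift has a.s. finite energy. Suppose that, for $\mu$-almost every $w$, the integral equation $x=w+\int_0^\cdot b(s,x)ds$ has at most countably many solutions. Then $Z=B$ and $\kappa_Z$ is purely atomic. So the filtration of $U$ is Brownian, even if the solution is not strong.

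To let $N$ depend on $v$, we need one test drift that works against all innovations at once. We obtain it by encoding a fine partition in the time at which $Z$ makes a rare increment.

\begin{theorem}\label{main}
Assume \eqref{obs}. The following are equivalent:
\begin{enumerate}
\item[(a)] $(\cU_t)$ is generated by a $d$-dimensional Brownian motion.
\item[(b)] The generating innovations contain a dense $G_\delta$ subset of $\cI$. In particular, for every $\eps>0$ there is a generating $N$ with $E\|N-Z\|_W^2\le\eps$.
\item[(c)] For some $N\in\cI$, the conditional law of $U$ given $N$ is a.s. purely atomic.
\item[(d)] There is $K<\infty$ such that, for every $v\in\cV$, some $N\in\cI$ satisfies
$$
H(N(\nu_v)|\mu)\ge\half E_{\nu_v}\big[|v|_H^2\big]-K .
$$
\end{enumerate}
The quantities $\sup_v\inf_N\Delta(N,v)$ and $\inf_N\sup_v\Delta(N,v)$ are both $0$ when these conditions hold, and both $\infty$ otherwise.
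\end{theorem}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c). Proposition \ref{count} shows that (c) implies (b). By Theorem \ref{generic}, these three conditions are equivalent to $P(\Gamma)=1$.

\smallskip\noindent{\bf Necessity of (d):} If $N$ is generating, Theorem \ref{gap} gives $\Delta(N,v)=0$ for all $v$. Hence (d) holds with $K=0$, and both quantities vanish.

\smallskip\noindent{\bf Sufficiency of (d):} Suppose that $\lambda=P(\Gamma^c)>0$. We show that $\sup_v\inf_N\Delta(N,v)=\infty$. This contradicts (d), and it also proves the last assertion, since $\sup\inf\le\inf\sup$.

Fix $\eps\in(0,1)$. By Theorem \ref{generic}(ii), there is a finite partition $\pi$ such that $c(N,\pi,\Gamma^c)\le\eps$ for all $N$. Since $\cU_1=\bigvee_{t<1}\cU_t$, the disjoint events $A\cap\Gamma^c$, $A\in\pi$, can be approximated by disjoint events in $\cU_t$ for some $t<1$. Replacing $A$ by $\tilde A$ changes $E[P(A|N)^2]$ by at most $2P(A\triangle\tilde A)$, whatever $N$ is. We thus find $t<1$ and disjoint events $A_1,\dots,A_k\in\cU_t$ with
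$$
\sum_iP(A_i)\ge\lambda/2,\qquad\sum_iE[P(A_i|N)^2]\le2\eps\quad\mbox{for all }N\in\cI .
$$
Divide $(t,1]$ into $k$ equal intervals. Let $F_i$ be the event that the increment of the first coordinate of $Z$ over the $i$-th interval exceeds a fixed level, chosen so that $P(F_i)=\eps$. Put
$$
A_*=\bigcup_{i=1}^k(A_i\cap F_i).
$$
Then $P(A_*)\ge\eps\lambda/2$.

Let $N\in\cI$, with associated measure $\bar P$. Both $Z$ and $Z'$ are Brownian motions in the joint filtration. For $i\ne j$, the events $F_i$ and $F_j'$ concern disjoint time intervals after $t$. Conditioning at the beginning of the later interval and then of the earlier one, we get
$$
\bar P(A_i\cap A_j'\cap F_i\cap F_j')=\eps^2\bar P(A_i\cap A_j').
$$
For $i=j$, dropping $F_i'$ bounds the left side by $\eps\bar P(A_i\cap A_i')=\eps E[P(A_i|N)^2]$. Summing over $i$ and $j$,
$$
E[P(A_*|N)^2]=\bar P(A_*\cap A_*')\le\eps^2+2\eps^2=3\eps^2 .
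$$
The event $A_*$ does not depend on $N$. Lemma \ref{test} therefore provides one $v\in\cV$ with
$$
\inf_{N\in\cI}\Delta(N,v)\ge\log\frac{\lambda}{6\eps}-1 .
$$
Letting $\eps\to0$ finishes the proof.
\end{proof}

Both alternatives occur. In Example \ref{ex} the conjecture fails, but the conditions of Theorem \ref{main} hold. For the measure constructed in \cite{DFST}, which is equivalent to $\mu$ and has a non-Brownian filtration, every innovation, including $Z$, has infinite multiplicity.

\end{document}
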